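\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\textbf{A Short Route to the Algebras of Probability Potentials on Compatible Frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kohlas (2018) showed that the potentials on a family of compatible frames form an information algebra when transport is maximization. When transport is summation, they keep enough of this structure for conditioning and local computation. A short proof of these results is given. Conditional independence of frames is written as one identity between zeros and ones. Summing it over the independent frames gives the law of combination, and summing it over the conditioning frame gives the law of transport. The argument is the same for sums and maxima, uses no belief functions, and determines exactly when the law of transport holds for sums. The eight characterizations of a factorized potential are reduced to a statement about the row and column sums of a table.
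\end{abstract}

\tableofcontents

\section{Introduction}

Inference with a product of many potentials becomes feasible if the product can be marginalized one small domain at a time. For potentials on sets of variables, the laws which permit this were isolated by Shenoy \& Shafer (1990). Kohlas (2018), starting from probabilistic argumentation, establishes corresponding laws on a \emph{family of compatible frames} (f.c.f), where there are no variables and two domains need not have a meet. We take as his main theorem the result named in his title: potentials obey the laws of an information algebra, in full for maximization (his Section 7.1) and in restricted form for summation (his Section 4.2). Since he does not single out one theorem, we also prove his product rule for likelihoods, his eight characterizations of factorization, and his recursion on Markov trees.

The original proofs follow separate routes. For maximization they use three lemmas on compatibility, involving up to ten refinings at a time, followed by arguments about maximizing elements. For summation, potentials are embedded into the algebra of set potentials, the laws of that algebra are imported from Kohlas \& Monney (1995), and the results are carried back by the likelihood map. The theorem on factorization requires in addition an order on supports and a calculus of conditionals.

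None of this apparatus is needed here. In Section \ref{sec:frames} conditional independence is expressed by the identity (\ref{eq:ci}). In Section \ref{sec:algebra} the laws of combination and transport each follow from it by a one-line computation, for both kinds of transport at once. The result for sums is somewhat more precise than the original one. Sections \ref{sec:cond} and \ref{sec:trees} treat factorization and Markov trees. No result from the literature is assumed.

The ingredients have a history. Conditional independence of partitions, and Markov trees based on it, were developed for belief functions by Shafer, Shenoy \& Mellouli (1987). The properties in Lemma \ref{le:group} are known from that line of work; see Kohlas \& Monney (1995) and Kohlas (2017). Treating sums and maxima together by distributivity is standard for variables (Aji \& McEliece, 2000; Kohlas \& Wilson, 2008), and Pakzad \& Anantharam (2004) replace variables by $\sigma$-fields. Semiring information algebras are the subject of Section 3.3 of Kohlas (2017). As we recall it, idempotent addition is already used there for the law of transport, but we have not been able to compare that section line by line. Lists of equivalent forms of factorization appear in Shenoy (1994) and Kohlas (2003), and the factorization criterion behind them is classical (Dawid, 1979). Our contribution is the direct derivation from (\ref{eq:ci}), together with the exact condition for the transport of sums.

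\section{Frames as Partitions} \label{sec:frames}

\subsection{Compatible Frames}

A \emph{frame} is a finite nonempty set. A \emph{refining} from $\Theta$ to $\Lambda$ is a map $\tau:\Theta\to 2^\Lambda$ such that the sets $\tau(\theta)$ are nonempty, pairwise disjoint and cover $\Lambda$. It is extended to subsets of $\Theta$ by taking unions, and then preserves intersections and nonemptiness. We use Kohlas's version of a notion of Shafer (1976).

\begin{definition} \textit{Family of Compatible Frames:}
Let $\mathcal F$ be a set of frames and $\mathcal R$ a set of refinings between them. Write $\Theta\le\Lambda$ if $\mathcal R$ contains a refining from $\Theta$ to $\Lambda$. Then $(\mathcal F,\mathcal R)$ is an f.c.f if
\begin{enumerate}
\item $\mathcal R$ is closed under composition;
\item $\mathcal R$ contains the map $\theta\mapsto\{\theta\}$ of each frame;
\item $\mathcal R$ contains at most one refining from one frame to another;
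\item two frames whose refinings induce the same partition of some frame are equal;
\item any frames $\Theta_1,\dots,\Theta_n$ have a least upper bound $\Theta_1\vee\dots\vee\Theta_n$, each singleton of which has the form $\tau_1(\theta_1)\cap\dots\cap\tau_n(\theta_n)$, where $\tau_i$ is the refining from $\Theta_i$ to this bound.
\end{enumerate}
Elements $\theta_i\in\Theta_i$ are called compatible if $\tau_1(\theta_1)\cap\dots\cap\tau_n(\theta_n)\neq\emptyset$.
\end{definition}

Each statement below involves only finitely many frames. Choose a frame $U$ above all of them, and hence above their joins. \emph{Identify each element of a frame $\Theta\le U$ with its image in $U$.} In this way $\Theta$ becomes a partition of $U$, and its elements are called blocks. By condition 4 a frame is determined by its blocks.

\begin{lemma} \label{le:part}
For frames below $U$ the following holds.
\begin{enumerate}
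\item Blocks are compatible if and only if they have a common point. The blocks of $\Theta_1\vee\dots\vee\Theta_n$ are the nonempty sets $\theta_1\cap\dots\cap\theta_n$, each arising from exactly one tuple.
\item $\Lambda\le\Theta$ if and only if each block of $\Theta$ lies in a block of $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By conditions 1 and 3, the refining from a frame to $U$ factors through every intermediate frame.

1.) The refining from the join to $U$ therefore maps $\bigcap_i\tau_i(\theta_i)$ to $\bigcap_i\theta_i$. This gives the first claim, and by condition 5 every block of the join is such an intersection. Different tuples have disjoint intersections and the blocks cover $U$, so each nonempty intersection occurs exactly once.

2.) The factorization gives ``only if''. Conversely, if each block of $\Theta$ lies in a block of $\Lambda$, then $\Theta\vee\Lambda$ has the same blocks as $\Theta$, and so equals $\Theta$.
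\end{proof}

\subsection{Conditional Independence}

Frames $\Theta_1,\dots,\Theta_n$ are \emph{conditionally independent} given $\Lambda$ if $\theta_1,\dots,\theta_n,\lambda$ are compatible whenever each $\theta_i\in\Theta_i$ is compatible with $\lambda\in\Lambda$. The notation is $\bot\{\Theta_1,\dots,\Theta_n\}|\Lambda$, or $\Theta_1\bot\Theta_2|\Lambda$ for two frames. For $S\subseteq U$ put $[S]=1$ if $S\ne\emptyset$, and $[\emptyset]=0$. By Lemma \ref{le:part} the definition says that, for all blocks,
\begin{equation} \label{eq:ci}
[\theta_1\cap\dots\cap\theta_n\cap\lambda]=[\theta_1\cap\lambda]\cdots[\theta_n\cap\lambda].
\end{equation}

Independence survives when frames are omitted, grouped, joined with $\Lambda$ or coarsened.

\begin{lemma} \label{le:group}
Assume $\bot\{\Theta_1,\dots,\Theta_n\}|\Lambda$. Let $J_1,\dots,J_k$ be disjoint sets of indices and $\Theta'_j\le\Lambda\vee\bigvee_{i\in J_j}\Theta_i$. Then $\bot\{\Theta'_1,\dots,\Theta'_k\}|\Lambda$.
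\end{lemma}

\begin{proof}
Let $x_j\in\theta'_j\cap\lambda$ for $j=1,\dots,k$. For $i\in J_j$ let $\theta_i$ be the block of $\Theta_i$ containing $x_j$, and for the remaining $i$ take any block meeting $\lambda$. By (\ref{eq:ci}) there is a point in $\lambda\cap\bigcap_i\theta_i$. For each $j$ it lies in the same block of $\Lambda\vee\bigvee_{i\in J_j}\Theta_i$ as $x_j$, hence in $\theta'_j$.
\end{proof}

In particular $(\mathcal F,\le,\bot)$ is a \emph{quasi-separoid}, that is, a join-semilattice in which
\begin{description}
\item[C1] $\Theta\bot\Lambda|\Lambda$;
\item[C2] $\Theta_1\bot\Theta_2|\Lambda$ implies $\Theta_2\bot\Theta_1|\Lambda$;
\item[C3] $\Theta_1\bot\Theta_2|\Lambda$ implies $\Theta_1\bot\Theta|\Lambda$ for $\Theta\le\Theta_2$;
\item[C4] $\Theta_1\bot\Theta_2|\Lambda$ implies $\Theta_1\bot(\Theta_2\vee\Lambda)|\Lambda$.
\end{description}
Indeed, C1 holds because two blocks of $\Lambda$ are equal or disjoint, C2 is clear, and C3 and C4 are cases of Lemma \ref{le:group}.

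\section{Algebras of Potentials} \label{sec:algebra}

\subsection{Combination and Transport}

A \emph{potential} with label $d(p)=\Theta$ is a function $p:\Theta\to[0,\infty)$. We also read it as a function on $U$ which is constant on the blocks of $\Theta$. Let $\oplus$ stand for either $+$ or $\max$. In both cases $0$ is neutral and multiplication distributes over $\oplus$. By Lemma \ref{le:part} the operations of Kohlas (2018) take the following form.
\begin{enumerate}
\item \textit{Combination:} $p_1\cdot p_2$ is the pointwise product on $U$, with label $d(p_1)\vee d(p_2)$.
\item \textit{Transport:} $t_\Lambda(p)$ is the potential on $\Lambda$ given by
\[
t_\Lambda(p)(\lambda)=\bigoplus_{\theta\in d(p)}[\theta\cap\lambda]\,p(\theta).
\]
\end{enumerate}
If $d(p)\le\Lambda$, then each $\lambda$ meets just one $\theta$, so that
\begin{equation} \label{eq:up}
t_\Lambda(p)=p\ \text{ as functions on } U \qquad (d(p)\le\Lambda).
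\end{equation}

Let $\mathbf 1_\Theta$ and $\mathbf 0_\Theta$ be the constant potentials $1$ and $0$ on $\Theta$. The axioms of an \emph{information algebra} are as follows.
\begin{description}
\item[A0] $(\mathcal F,\le,\bot)$ is a quasi-separoid.
\item[A1] Combination is associative and commutative.
\item[A2] $d(p_1\cdot p_2)=d(p_1)\vee d(p_2)$ and $d(t_\Lambda(p))=\Lambda$.
\item[A3] For $d(p)=\Theta$ we have $p\cdot\mathbf 1_\Theta=p$, \ $p\cdot\mathbf 0_\Theta=\mathbf 0_\Theta$, \ $p\cdot\mathbf 1_\Lambda=t_{\Theta\vee\Lambda}(p)$ and $\mathbf 1_\Theta\cdot\mathbf 1_\Lambda=\mathbf 1_{\Theta\vee\Lambda}$. Moreover, $t_\Lambda(p)=\mathbf 0_\Lambda$ if and only if $p=\mathbf 0_\Theta$.
\item[A4] If $\Theta_1\bot\Theta_2|\Lambda$ and $d(p)=\Theta_1$, then $t_{\Theta_2}(t_\Lambda(p))=t_{\Theta_2}(p)$.
\item[A5] If $\Theta_1\bot\Theta_2|\Lambda$ and $d(p_i)=\Theta_i$, then $t_\Lambda(p_1\cdot p_2)=t_\Lambda(p_1)\cdot t_\Lambda(p_2)$.
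\item[A6] $t_{d(p)}(p)=p$.
\end{description}
We can now prove the main theorem.

\begin{theorem} \label{th:main}
Consider the potentials on an arbitrary f.c.f.
\begin{enumerate}
\item For $\oplus=\max$ they form an information algebra.
\item For $\oplus=+$ they satisfy all the axioms other than A4. For given frames with $\Theta_1\bot\Theta_2|\Lambda$, the equation in A4 holds for all $p$ if and only if $\Lambda\le\Theta_1\vee\Theta_2$.
\end{enumerate}
In both cases A5 extends to $n$ factors with $\bot\{\Theta_1,\dots,\Theta_n\}|\Lambda$.
\end{theorem}

\begin{proof}
For A5, apply Lemma \ref{le:part} and sum (\ref{eq:ci}) over the $\theta_i$:
\[
t_\Lambda(p_1\cdots p_n)(\lambda)
=\bigoplus_{\theta_1,\dots,\theta_n}[\theta_1\cap\dots\cap\theta_n\cap\lambda]\prod_i p_i(\theta_i)
=\prod_i\bigoplus_{\theta_i}[\theta_i\cap\lambda]\,p_i(\theta_i).
\]
The right side is $\prod_i t_\Lambda(p_i)(\lambda)$.

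For A4, sum (\ref{eq:ci}) over $\lambda$:
\[
t_{\Theta_2}(t_\Lambda(p))(\theta_2)
=\bigoplus_{\theta_1}p(\theta_1)\bigoplus_\lambda[\theta_1\cap\lambda][\theta_2\cap\lambda]
=\bigoplus_{\theta_1}p(\theta_1)\bigoplus_\lambda[\theta_1\cap\theta_2\cap\lambda].
\]
So the equation in A4 holds for all $p$ exactly if the inner sum always equals $[\theta_1\cap\theta_2]$; for necessity, let $p$ be the indicator of one block. For $\max$ this is true, because the blocks $\lambda$ cover $U$. For $+$ the inner sum counts the blocks $\lambda$ meeting $\theta_1\cap\theta_2$. The condition is then that each block of $\Theta_1\vee\Theta_2$ lies in one block of $\Lambda$, that is, $\Lambda\le\Theta_1\vee\Theta_2$.

A0 was shown above. The last clause of A3 holds because values are nonnegative and every $\theta$ meets some $\lambda$. The rest of A3, as well as A1, A2 and A6, is immediate from pointwise multiplication and (\ref{eq:up}).
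\end{proof}

The rules which Kohlas obtains for sums through set potentials are special cases. Items 1 to 3 below contain those of his Section 4.2. Item 4 is the combination axiom for commutative f.c.f in his Section 4.3.

\begin{corollary} \label{co:rules}
Let $d(p_i)=\Theta_i$. For both choices of $\oplus$:
\begin{enumerate}
\item If $d(q)\le\Lambda$, then $t_\Lambda(p\cdot q)=t_\Lambda(p)\cdot q$.
\item If $\Theta_1\bot\Theta_2|\Lambda$ and $d(q)=\Lambda$, then $t_\Lambda(p_1\cdot p_2\cdot q)=t_\Lambda(p_1)\cdot t_\Lambda(p_2)\cdot q$.
\item If $\Lambda\le\Theta\le d(p)$, then $t_\Lambda(t_\Theta(p))=t_\Lambda(p)$.
\item If $\Lambda=\Theta_1\wedge\Theta_2$ exists and $\Theta_1\bot\Theta_2|\Lambda$, then $t_{\Theta_1}(p_1\cdot p_2)=p_1\cdot t_\Lambda(p_2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
1.) By C1 and C3 we have $d(p)\bot d(q)|\Lambda$. Apply A5 and (\ref{eq:up}).

2.) Apply item 1 and A5.

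3.) We have $d(p)\bot\Lambda|\Theta$ by C1 and C3, and $\Theta\le d(p)$, so A4 applies.

4.) Since $\Lambda\le\Theta_1$, item 1, A4 and (\ref{eq:up}) give in turn
\[
t_{\Theta_1}(p_1\cdot p_2)=p_1\cdot t_{\Theta_1}(p_2)=p_1\cdot t_{\Theta_1}(t_\Lambda(p_2))=p_1\cdot t_\Lambda(p_2). \qedhere
\]
\end{proof}

\subsection{Likelihoods of Set Potentials}

The product rule on which the original argument rests is not used in this paper, but it too takes one line. Identify each subset of a frame with the union of its blocks. A \emph{set potential} $m$ on $\Theta$ gives each subset $S$ of $\Theta$ a weight $m(S)\ge0$. Set potentials are combined on the join of their frames by
\[
(m_1\cdot m_2)(S)=\sum_{S_1\cap S_2=S}m_1(S_1)m_2(S_2).
\]
The \emph{likelihood} of $m$ is the potential $pl_m=\sum_S m(S)\chi_S$ on $\Theta$, where $\chi_S$ is the indicator function of $S$.

\begin{theorem}
For all set potentials, $pl_{m_1\cdot m_2}=pl_{m_1}\cdot pl_{m_2}$.
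\end{theorem}

\begin{proof}
Multiply $\chi_{S_1\cap S_2}=\chi_{S_1}\chi_{S_2}$ by $m_1(S_1)m_2(S_2)$ and sum over $S_1$ and $S_2$.
\end{proof}

This is the multiplication of commonality functions (Shafer, 1976), restricted to singletons.

\section{Conditionals and Factorization} \label{sec:cond}

In this section $\oplus=+$, and we write $\pi_\Lambda$ for $t_\Lambda$. Let $p^{-1}$ be the pointwise inverse of $p$, with $0^{-1}=0$. Then $f_p=p\cdot p^{-1}$ is the indicator of the support of $p$. For $\Theta\vee\Lambda\le d(p)$ the \emph{conditional} of $p$ for $\Theta$ given $\Lambda$ is
\[
p_{\Theta|\Lambda}=\pi_{\Theta\vee\Lambda}(p)\cdot(\pi_\Lambda(p))^{-1}.
\]
The next result is the equivalence theorem of Section 5.3 of Kohlas (2018). The label of $p$, implicit there, is the one forced by statement 1. Zero values are allowed.

\begin{theorem} \label{th:fact}
Let $\Theta_1\bot\Theta_2|\Lambda$ and $d(p)=\Theta_1\vee\Theta_2\vee\Lambda$. Each of the following statements implies all the others.
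\begin{enumerate}
\item $p=q_1\cdot q_2$ for some $q_i$ with $d(q_i)=\Theta_i\vee\Lambda$.
\item $p=p_{\Theta_1|\Lambda}\cdot p_{\Theta_2|\Lambda}\cdot\pi_\Lambda(p)$.
\item $p_{\Theta_1\vee\Theta_2|\Lambda}=p_{\Theta_1|\Lambda}\cdot p_{\Theta_2|\Lambda}$.
\item $p_{\Theta_1\vee\Theta_2|\Lambda}=p_1\cdot p_2$ for some $p_i$ with $d(p_i)=\Theta_i\vee\Lambda$.
\item $p\cdot\pi_\Lambda(p)=\pi_{\Theta_1\vee\Lambda}(p)\cdot\pi_{\Theta_2\vee\Lambda}(p)$.
\item $p=p_{\Theta_1|\Lambda}\cdot\pi_{\Theta_2\vee\Lambda}(p)$.
\item $p_{\Theta_1|\Theta_2\vee\Lambda}=p_{\Theta_1|\Lambda}\cdot f_{\pi_{\Theta_2\vee\Lambda}(p)}$.
\item $p_{\Theta_1|\Theta_2\vee\Lambda}=q\cdot f_{\pi_{\Theta_2\vee\Lambda}(p)}$ for some $q$ with $d(q)=\Theta_1\vee\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both sides of every equation have label $d(p)$, so it suffices to compare values. By (\ref{eq:ci}), the blocks of $d(p)$ inside a block $\lambda$ form a full rectangular table. Its rows are the nonempty sets $\theta_1\cap\lambda$ and its columns are the nonempty sets $\theta_2\cap\lambda$. Enter the values of $p$ in this table. Then
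\[
r=\pi_{\Theta_1\vee\Lambda}(p),\qquad c=\pi_{\Theta_2\vee\Lambda}(p),\qquad s=\pi_\Lambda(p)
\]
are its row sums, column sums and total. In particular $0\le p\le c\le s$.

Statements 2, 3, 5, 6 and 7 read
\[
p=(rs^{-1})(cs^{-1})s,\quad ps^{-1}=(rs^{-1})(cs^{-1}),\quad ps=rc,\quad p=rs^{-1}c,\quad pc^{-1}=rs^{-1}f_c.
\]
Where $c=0$ we have $p=0$, and all five say $0=0$. Where $c>0$ we have $s>0$, and all five say $ps=rc$. So these five statements are equivalent.

Trivially $(3)\Rightarrow(4)$ and $(7)\Rightarrow(8)$. Since $pf_s=pf_c=p$, multiplying (4) by $s$ gives $p=p_1\cdot(p_2s)$, and multiplying (8) by $c$ gives $p=q\cdot c$. So each of them implies (1).

Finally, under (1) the entries of each table have the form $\alpha_i\beta_j$. With $A=\sum_i\alpha_i$ and $B=\sum_j\beta_j$ we get $ps=\alpha_i\beta_j\,AB=(\alpha_iB)(A\beta_j)=rc$, which is (5).
\end{proof}

\section{Local Computation on Markov Trees} \label{sec:trees}

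Let $\oplus$ again be $+$ or $\max$. Take a finite tree whose nodes $v\in V$ carry frames $\Lambda(v)$, and put $\Lambda(W)=\bigvee_{v\in W}\Lambda(v)$ for $W\subseteq V$. Let $ne(v)$ be the set of neighbours of $v$. For $w\in ne(v)$, let $V_{v,w}$ be the component containing $w$ after $v$ is deleted. The tree is a \emph{Markov tree} if
\begin{equation} \label{eq:markov}
\bot\{\Lambda(V_{v,w}):w\in ne(v)\}\,|\,\Lambda(v)\quad\text{for all } v\in V.
\end{equation}
Given potentials $q_v$ with $d(q_v)=\Lambda(v)$, define messages recursively, beginning at the leaves:
\[
\mu_{w\to v}=t_{\Lambda(v)}\Big(q_w\cdot\prod_{u\in ne(w)\setminus\{v\}}\mu_{u\to w}\Big).
\]
Each message involves only the frames of two adjacent nodes. The following theorem states that the Shenoy--Shafer architecture is correct for both kinds of transport.

\begin{theorem}
On a Markov tree, $p=\prod_{u\in V}q_u$ satisfies, at every node $v$,
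\[
t_{\Lambda(v)}(p)=q_v\cdot\prod_{w\in ne(v)}\mu_{w\to v}.
\]
\end{theorem}

\begin{proof}
Put $p_{v,w}=\prod_{u\in V_{v,w}}q_u$. By (\ref{eq:markov}), item 1 of Corollary \ref{co:rules} and A5 for several factors,
\[
t_{\Lambda(v)}(p)=q_v\cdot\prod_{w\in ne(v)}t_{\Lambda(v)}(p_{v,w}).
\]
We show $t_{\Lambda(v)}(p_{v,w})=\mu_{w\to v}$ by induction on $|V_{v,w}|$. If $w$ is a leaf, this is the definition. Otherwise let $N=ne(w)\setminus\{v\}$, so that $p_{v,w}=q_w\cdot\prod_{u\in N}p_{w,u}$.

Apply Lemma \ref{le:group} to (\ref{eq:markov}) at $w$. It shows that the frames $\Lambda(V_{w,u})$, $u\in N$, are conditionally independent given $\Lambda(w)$. With the index sets $N$ and $\{v\}$ it also gives $\Lambda(V_{v,w})\bot\Lambda(v)|\Lambda(w)$. Since $\Lambda(w)\le\Lambda(V_{v,w})$, Theorem \ref{th:main} allows the use of A4 for sums as well as maxima. Hence
\[
t_{\Lambda(v)}(p_{v,w})=t_{\Lambda(v)}\big(t_{\Lambda(w)}(p_{v,w})\big)
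=t_{\Lambda(v)}\Big(q_w\cdot\prod_{u\in N}t_{\Lambda(w)}(p_{w,u})\Big)=\mu_{w\to v},
\]
where the second step again uses Corollary \ref{co:rules} and A5, and the last uses the induction hypothesis.
\end{proof}

\section{Conclusion}

The laws of combination and transport for potentials are two ways of summing the identity which defines conditional independence of frames. The only difference between sums and maxima is that a sum counts the blocks of $\Lambda$ which meet $\theta_1\cap\theta_2$, while a maximum records whether there is one. This is why the max/product algebra is always an information algebra and the sum/product algebra need not be. In the recursion on a Markov tree the count never exceeds one, so local computation works for both.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aji, S.\,M., \& McEliece, R.\,J. 2000. The generalized distributive law. \emph{IEEE Trans. Inform. Theory}, \textbf{46}, 325--343.
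\item Dawid, A.\,P. 1979. Conditional independence in statistical theory. \emph{J. Roy. Statist. Soc. B}, \textbf{41}, 1--31.
\item Kohlas, J. 2003. \emph{Information Algebras: Generic Structures for Inference}. Springer.
\item Kohlas, J. 2017. \emph{Algebras of Information. A New and Extended Axiomatic Foundation}. arXiv:1701.02658 (version of July 2018).
\item Kohlas, J. 2018. \emph{Probabilistic Argumentation and Information Algebras of Probability Potentials on Families of Compatible Frames}. arXiv:1810.03423.
\item Kohlas, J., \& Monney, P.-A. 1995. \emph{A Mathematical Theory of Hints}. Springer.
\item Kohlas, J., \& Wilson, N. 2008. Semiring induced valuation algebras: Exact and approximate local computation algorithms. \emph{Artificial Intelligence}, \textbf{172}, 1360--1399.
\item Pakzad, P., \& Anantharam, V. 2004. A new look at the generalized distributive law. \emph{IEEE Trans. Inform. Theory}, \textbf{50}, 1132--1155.
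\item Shafer, G. 1976. \emph{A Mathematical Theory of Evidence}. Princeton University Press.
\item Shafer, G., Shenoy, P.\,P., \& Mellouli, K. 1987. Propagating belief functions in qualitative Markov trees. \emph{Int. J. Approx. Reasoning}, \textbf{1}, 349--400.
\item Shenoy, P.\,P. 1994. Conditional independence in valuation-based systems. \emph{Int. J. Approx. Reasoning}, \textbf{10}, 203--234.
\item Shenoy, P.\,P., \& Shafer, G. 1990. Axioms for probability and belief-function propagation. In \emph{Uncertainty in Artificial Intelligence 4}, 169--198. North-Holland.
\end{list}

\end{document}
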